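# The Time–Violation Trade-off for Many State-wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning must often control the worst moment of an episode. State-wise Constrained Policy Optimization (SCPO) does so through the Maximum Markov decision process (MMDP), which bounds the expected maximum of each of $m$ costs over $H$ steps. We study how well these constraints can be enforced in a tabular model of size $N$ with nonnegative costs and positive budgets. Let $\Lambda=\min\{H,\,m/\log N\}$. For every integer $r\ge1$, we give an algorithm that runs in time $N^{O(r)}$, attains the optimal reward, and exceeds each budget by a factor of at most $9\lceil\Lambda/r\rceil$.

For large $r$, we prove two lower bounds that match up to constant factors. Under the randomized Exponential Time Hypothesis, for fixed $r$ and $4r\le\Lambda\le N^{1/r^2}$, the factor $\Lambda/(4r)$ requires time $N^{\Omega(r)}$, even when a zero-cost policy is known. Unconditionally, for $4r\le\Lambda\le\sqrt N$, a state augmentation needs $N^{\Omega(r)}$ values in the worst case to reach that factor with cumulative constraints that admit every feasible policy.

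## 1 Introduction

Many safety requirements concern single moments. A robot must not hit an obstacle, overload a joint, or enter a restricted zone. A system may have many such requirements, each with its own risk budget.

Zhao et al. (2024) formalize this setting in two stages. Their State-wise Constrained MDP (SCMDP) bounds the expectation of each of $m$ costs at each of $H$ steps. To avoid these $mH$ constraints, they pass to the MMDP, which bounds the expected *maximum* of each cost. A tag added to the state records the running maxima and turns each maximum into a sum of increments. SCPO then applies trust region updates to the augmented problem. The formulation allows any $m$, and its stated motivation is computational.

We ask how far this approach can be improved. An elementary benchmark is to solve the SCMDP itself by linear programming, which meets the MMDP budgets up to a factor $H$. Can a better optimizer, or a better tag, do much more?

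With many constraints, the worst-case answer is governed by $\Lambda=\min\{H,\,m/\log N\}$.

1. **Algorithm.** Time $N^{O(r)}$ suffices for the optimal reward and violation factor $9\lceil\Lambda/r\rceil$ (Theorem 1).
2. **Limit on all algorithms.** Assume the randomized Exponential Time Hypothesis (ETH), fix a large $r$, and let $r\le\Lambda\le N^{1/r^2}$. Then time $N^{\Omega(r)}$ is needed to distinguish two cases. In one, the task can be completed with probability at most $r/\Lambda$ of incurring each cost. In the other, completing it incurs 99% of the costs on average (Theorem 2).
3. **Limit on all tags.** For large $r$ and $r\le\Lambda\le\sqrt N$, cumulative constraints on an augmented state can need $N^{\Omega(r)}$ tag values to separate these two levels of risk. This requires no complexity assumption (Theorem 3).

In particular, suppose $m\ge H\log N$ and $H=N^{o(1)}$. Under randomized ETH, no polynomial-time method that attains the optimal reward improves the elementary factor $H$ by more than a constant. A polynomial-time method that respects the budgets can guarantee only an $O(1/H)$ fraction of the optimal reward.

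## 2 Related Work

### 2.1 Cumulative Safety

Expected cumulative costs are linear in the occupancy measure. A tabular constrained MDP is therefore solvable in polynomial time for any number of constraints (Altman, 1999). Constrained policy optimization (Achiam et al., 2017), which SCPO extends, treats this kind of constraint.

### 2.2 State-wise Safety

**Running maxima.** State augmentation is also used for maximum costs by Chapman et al. (2021) and for joint chance constraints by Schmid et al. (2023). Multi-objective reachability can be solved in time exponential in the number of objectives (Etessami et al., 2008). The closest complexity results for MDPs are those of Randour et al. (2015). They prove PSPACE-hardness of exact percentile queries on several running maxima, and give algorithms exponential in the query size. McMahan (2025) gives bicriteria approximations for a constant number of constraints from a broad class. We know of no earlier tight relation between running time and violation factor for a growing number of maximum constraints.

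**Minimum label problems.** For deterministic dynamics and indicator costs, minimizing the sum of the maxima is a minimum label path problem. Hardness of approximation for this and related problems is shown by Carr et al. (2000), Hassin et al. (2007) and Kumar (2019). These bounds do not reach a factor linear in the path length. Marx (2013) uses hashing to show that weighted monotone circuit satisfiability has no fixed-parameter approximation, under standard assumptions. His way of isolating one candidate from a short list is the nearest precedent for our argument.

**Proof techniques.** Our three algebraic tests are those of Ligero (Ames et al., 2017). We use algebraic geometry codes to keep the alphabet constant, as do Chen and Cramer (2006) and Rubinstein (2018). Splitting a witness among players follows the distributed PCP framework (Abboud et al., 2017; Karthik et al., 2019). Amplifying a gap with a disperser follows Umans (1999). Our contribution is to make the environment repeat an erasure-tolerant test with fresh randomness, so that a cheating policy must use a new move at a constant fraction of *all* steps of the test. This gives the linear factor and the matching time exponent together.

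## 3 Problem Formulation

### 3.1 Preliminaries

An instance has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, a transition kernel, and steps $t=1,\dots,H$. It also has a reward $R$, a discount $\gamma\in(0,1]$, costs $C_1,\dots,C_m\ge0$, and budgets $w_1,\dots,w_m>0$. Rewards and costs are functions of a transition, and we write $R_t$ and $C_{i,t}$ for their values at step $t$.

All data are rational and given as tables. The *size* $N\ge2$ is the maximum of $|\mathcal S|$, $|\mathcal A|$, $H$, $m$, and the bit length of any entry. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

Policies may be randomized and history-dependent. The return is $\mathcal J(\pi)=\mathbb E_\pi\sum_t\gamma^{t-1}R_t$.

### 3.2 Maximum Markov Decision Process

The SCMDP requires $\mathbb E_\pi C_{i,t}\le w_i$ for all $i$ and $t$. The MMDP imposes stronger constraints:

$$
\mathrm{OPT}=\max_\pi\mathcal J(\pi)\quad\text{s.t.}\quad \mathcal J_{D_i}(\pi):=\mathbb E_\pi\Big[\max_t C_{i,t}\Big]\le w_i,\qquad i\in[m]. \tag{1}
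$$

A policy satisfying these constraints is *feasible*. An *$(\alpha,K)$-solution* is a policy with $\mathcal J(\pi)\ge\alpha\,\mathrm{OPT}$ and $\mathcal J_{D_i}(\pi)\le Kw_i$ for all $i$. We also write

$$
\bar{\mathcal J}_D(\pi)=\frac1m\sum_{i=1}^m\mathcal J_{D_i}(\pi).
$$

For costs in $\{0,1\}$, this is the expected fraction of the costs incurred during an episode.

### 3.3 Tags and Cumulative Reformulations

A *tag* consists of a finite set $Z$, an initial value $z_1$, and deterministic updates $z_{t+1}=f_t(z_t,s_t,a_t,s_{t+1})$. The *occupancy measure* of a policy is

$$
x^\pi(t,s,z,a)=\Pr_\pi(s_t=s,\ z_t=z,\ a_t=a).
$$

We use a standard fact (Derman and Strauch, 1966; Altman, 1999). The occupancy measures form the polytope of nonnegative solutions to the flow equations of the augmented MDP. Every point $x$ of this polytope is realized by the policy

$$
\pi_x(a\mid t,s,z)\propto x(t,s,z,a). \tag{2}
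$$

A *reformulation with factor $K$* is a tag together with a convex set $\Omega$ of occupancy measures such that:

- every feasible policy $\pi$ has $x^\pi\in\Omega$;
- every policy with $x^\pi\in\Omega$ has $\mathcal J_{D_i}(\pi)\le Kw_i$ for all $i$.

Any collection of expected cumulative constraints on the augmented state defines a convex set. The construction of Zhao et al. is a reformulation with factor 1. For indicator costs, its tag takes up to $2^m$ values.

## 4 The Time–Violation Trade-off

**Theoretical guarantees.** We begin with what can be achieved.

**Theorem 1 (Violation Bound).** *For every integer $r\ge1$, every instance has a reformulation with $N^{O(r)}$ tag values and factor*

$$
K=\min\left\{\Big\lceil\frac Hr\Big\rceil,\ 9\Big\lceil\frac m{r\log N}\Big\rceil\right\}\le9\Big\lceil\frac\Lambda r\Big\rceil .
$$

*If the instance has a feasible policy, a $(1,K)$-solution can be computed in time $N^{O(r)}$.*

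The algorithm is described in Section 5 and analyzed in Appendix B.

**Limits on running time.** We use randomized ETH in the form given by the sparsification lemma (Impagliazzo et al., 2001). It states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{\delta n})$, where $n$ is the number of variables plus the number of clauses.

Call integer functions $H(N),m(N)$ *$r$-admissible* if they are computable in time $O(N)$ and, for all large $N$, satisfy $H,m\le N$ and $r\le\Lambda\le N^{1/r^2}$.

**Theorem 2 (Running Time Lower Bound).** *Assume randomized ETH. For every $\varepsilon\in(0,1)$ there are $c>0$ and $r_0$ such that the following holds for every fixed $r\ge r_0$ and all $r$-admissible $H,m$.*

*Consider instances of size $N$ with horizon $H(N)$, with $m(N)$ costs in $\{0,1\}$, a common budget $w\le r/\Lambda$, returns in $[0,1]$, and a given zero-cost policy. No bounded-error randomized algorithm running in time $O(N^{cr})$ distinguishes the following cases.*

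- ***Yes:*** *some deterministic stationary policy is feasible and has return $1$.*
- ***No:*** *every policy satisfies $\bar{\mathcal J}_D(\pi)\ge(1-\varepsilon)\mathcal J(\pi)$.*

The proof is in Appendix C. The theorem also limits policy search, whatever the policy representation. An algorithm *outputs a policy in time $T$* if it runs in time $T$ and returns a program that plays an episode in time $T$.

**Proposition 1 (Safety–Reward Trade-off).** *Assume randomized ETH. There are $c'>0$ and $r_0'$ such that the following holds for every fixed $r\ge r_0'$ and all $r$-admissible $H,m$. Let $K=K(N)\ge1$ and $\alpha=\alpha(N)\in(0,1]$ satisfy*

$$
K/\alpha\le\Lambda/(4r).
$$

*Then no randomized algorithm outputs, in time $O(N^{c'r})$ and with probability at least $2/3$, an $(\alpha,K)$-solution to every instance of the kind in Theorem 2.*

The proof is in Appendix D. The ratio $K/\alpha$ is the right quantity. Suppose rewards are nonnegative and a zero-cost policy is known. Run the policy of Theorem 1 with probability $\alpha$, and the zero-cost policy otherwise. This gives an $(\alpha,\,9\alpha\lceil\Lambda/r\rceil)$-solution.

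Since the model can be simulated, Proposition 1 covers model-free methods, including polynomial-time implementations of SCPO. Its case $K=1$ bounds the reward that such a method can guarantee while remaining feasible.

**Limits on state augmentation.** For reformulations, the same trade-off holds unconditionally and over a wider range.

**Theorem 3 (Tag Size Lower Bound).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $r_0$ such that the following holds. Let $r\ge r_0$, and let $N,H,m$ be integers with $H,m\le N$ and $r\le\Lambda\le\sqrt N$. There is an instance of size $N$, with horizon $H$, with $m$ costs in $\{0,1\}$ and a common budget $w\le r/\Lambda$, that has the following property.*

*For every tag with at most $N^{cr}$ values, some policy with $\bar{\mathcal J}_D\ge1-\varepsilon$ has the same occupancy measure as a mixture of feasible deterministic stationary policies. Hence every reformulation using such a tag has factor at least $(1-\varepsilon)\Lambda/r$.*

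The proof is in Appendix E.

## 5 Implementation

The algorithm of Theorem 1 uses the better of two reformulations. It maximizes the return over $\Omega$ by linear programming and outputs the policy (2).

**Grouping steps.** Divide the horizon into $\lceil H/r\rceil$ blocks of at most $r$ consecutive steps. The tag lists the state–action pairs seen so far in the current block. For every cost $i$ and block $I$, impose

$$
\mathbb E\Big[\max_{t\in I}C_{i,t}\Big]\le w_i. \tag{3}
$$

The case $r=1$ is the SCMDP, and the case $r=H$ is the MMDP.

**Grouping constraints.** Divide the constraints into $\rho=\min\{m,\lceil r\log N\rceil\}$ nonempty groups of size at most $q=\lceil m/\rho\rceil$. At step $t$, let $G_g$ be the least element of $\{1,2,4,\dots\}$ that is at least $\max_{i\in g}C_{i,t}/w_i$. Let $Y_g$ be the running maximum of $G_g$, starting from 1.

Storing the vector $Y$ could require too many tag values, so we erase its small entries. Define

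$$
\theta(Y)=\min\Big\{\theta\in\{1,2,4,\dots\}:\ \sum_g(Y_g-\theta)_+\le\rho\theta\Big\},\qquad T_g(Y)=\max\{Y_g,\theta(Y)\}. \tag{4}
$$

The tag is $(\theta(Y),T(Y))$. At the end of the episode, impose

$$
\mathbb E\,T_g\le9q\qquad\text{for every group }g. \tag{5}
$$

## 6 Hard Instances

### 6.1 Setup

Both lower bounds use the same environment. Fix a rational $\eta\in(0,\varepsilon/2]$ and suppose $\Lambda\ge r\ge2800/\eta$. Let $\kappa$ be the largest power of 7 that is at most $\eta r/400$, and set

$$
k=5\kappa,\qquad h=\lceil\Lambda\rceil,\qquad B=\Big\lfloor\frac{h-1}k\Big\rfloor,\qquad Q=\Big\lfloor\frac{\eta\Lambda}{40}\Big\rfloor,\qquad w=\frac kQ .
$$

Then $h\le H$, $k\le\eta r/80$ and $Q\ge\eta\Lambda/80$. We also have

$$
\kappa\ge7,\qquad \kappa>\frac{\eta r}{2800},\qquad Bk\ge h-k\ge\frac h2,\qquad w\le\frac r\Lambda. \tag{6}
$$

**Episodes.** There are $N$ actions. At step 1, a designated action *stay* leads to an absorbing state with no reward or cost. Every other action *enters*: it earns reward 1, and the environment draws a uniform shift $\sigma\in\mathbb Z_Q$. There are no other rewards, so $\mathcal J(\pi)$ is the probability of entering.

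After entering, the agent plays $B$ rounds of $k$ steps and then moves to the absorbing state. During the rounds, the state records $t$ and $\sigma$. Playing action $a$ at position $j\in[k]$ of a round is the *move* $(j,a)$. A move is *old* if it was played in an earlier round, and *new* otherwise.

**Costs.** Index the constraints by $m$ distinct pairs $(u,v)\in[\lceil m/Q\rceil]\times\mathbb Z_Q$. Assign to every move $y$ a word $\Gamma(y)\in\mathbb Z_Q^{\lceil m/Q\rceil}$. Move $y$ has cost 1 for constraint $(u,v)$ if $\Gamma(y)_u+\sigma=v$, and cost 0 otherwise. Lemma 1 chooses $\Gamma$ so that any $h/10$ distinct moves incur almost all the costs.

For $\mathbf a\in\mathcal A^k$, let $\pi_{\mathbf a}$ enter and then play $a_j$ at position $j$ of every round. This policy is deterministic and stationary. Each of its $k$ moves incurs a given cost for exactly one shift, so

$$
\mathcal J(\pi_{\mathbf a})=1,\qquad \mathcal J_{D_i}(\pi_{\mathbf a})\le k/Q=w. \tag{7}
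$$

We call this the *base environment*.

### 6.2 Why It Is Hard

Repeating $k$ moves is safe, while using new moves at a constant fraction of the steps is very unsafe. Theorem 3 holds because a small tag cannot tell these two behaviors apart.

For Theorem 2, each round also tests whether its $k$ actions encode a satisfying assignment of a formula. If an assignment exists, the same actions pass every test. If none exists, then with high probability a fresh test defeats every combination of old moves, even when the agent may replace fewer than a fifth of them after seeing the test. Passing therefore requires $k/5$ new moves in every round.

## 7 Conclusion and Future Work

Within the stated ranges, resources $N^{\Theta(r)}$ buy a violation factor of order $\min\{H,m/\log N\}/r$ for the MMDP. This is tight for tag size unconditionally, and for running time under randomized ETH. Replacing $mH$ per-step constraints by $m$ maximum constraints shortens the problem statement, but for large $m$ it can make the problem much harder.

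**Limitation and future work.** The lower bounds are worst-case statements, and they need $m$ to exceed a constant multiple of $\log N$. They say nothing about the single-constraint experiments of Zhao et al. They also need positive budgets, since a zero budget for a maximum is equivalent to a zero budget for a sum. We have not optimized constants. We leave open whether Theorem 2 extends to the full range of Theorem 3.

## References

- A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. *ICML*, 2017.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. *CCS*, 2017.
- R. Carr, S. Doddi, G. Konjevod, M. Marathe. On the red-blue set cover problem. *SODA*, 2000.
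- M. Chapman, M. Fauß, K. Smith. On optimizing the conditional value-at-risk of a maximum cost for risk-averse safety analysis. arXiv:2106.00776, 2021.
- H. Chen, R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- K. Etessami, M. Kwiatkowska, M. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. *LMCS*, 2008.
- A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- R. Hassin, J. Monnot, D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 2007.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
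- Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *JACM*, 2019.
- N. Kumar. Computing a minimum color path in edge-colored graphs. *SEA*, 2019.
- D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.
- J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.
- M. Randour, J.-F. Raskin, O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *CAV*, 2015. arXiv:1410.4801.
- A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.
- N. Schmid, M. Fochesato, S. Li, T. Sutter, J. Lygeros. Computing optimal joint chance constrained control policies. arXiv:2312.10495, 2023.
- C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
- W. Zhao, R. Chen, Y. Sun, F. Li, T. Wei, C. Liu. State-wise constrained policy optimization. *TMLR*, 2024. arXiv:2306.12594.

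## Appendix A. Preliminaries

We use the parameters of Section 6.1.

**Lemma 1.** *Choose the words $\Gamma(y)$ independently and uniformly. With probability at least $1-1/N$, for every shift $\sigma$, every set of at least $h/10$ distinct moves incurs at least $(1-\eta)m$ of the costs.*

*Proof.* Let $\ell=\lceil h/10\rceil$. Fix a shift, $\ell$ distinct moves, and a set $U$ of at least $\eta m$ constraints. Let $U_u$ consist of the members of $U$ with first coordinate $u$. One move avoids all of $U$ with probability

$$
\prod_u\big(1-|U_u|/Q\big)\le e^{-\eta m/Q}.
$$

All $\ell$ moves avoid $U$ with probability at most $e^{-\eta\ell m/Q}$. Since $\ell\ge\Lambda/10$ and $m/\Lambda\ge\log N$,

$$
\eta\ell m/Q\ \ge\ 40\ell m/\Lambda\ \ge\ 2m+20\ell\log N .
$$

There are at most $Q(kN)^\ell2^m\le N^{3\ell}2^m$ choices of shift, moves and $U$. The union bound is at most $N^{3\ell}2^me^{-2m}N^{-20\ell}\le1/N$. ∎

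Let $\mathbb F=\mathbb F_{49}$.

**Lemma 2.** *There are $\mathbb F$-linear codes $\mathcal C\subseteq\mathcal C'\subseteq\mathbb F^k$ such that:*

1. *projection onto the first $\kappa$ coordinates is a bijection $\mathcal C\to\mathbb F^\kappa$;*
2. *the coordinatewise product of two words of $\mathcal C$ lies in $\mathcal C'$;*
3. *distinct words of $\mathcal C'$ agree in at most $4\kappa$ coordinates.*

*Proof.* Garcia and Stichtenoth (1996) construct, for every prime power $p$ and every $i\ge1$, a function field over $\mathbb F_{p^2}$ with genus at most $p^i$ and at least $(p-1)p^i$ rational places. Take $p=7$ and $7^i=\kappa$. Choose a rational place $P_\infty$ and $k=5\kappa$ other rational places at which to evaluate.

Let $\mathcal C'$ be the evaluation code of the Riemann–Roch space $\mathcal L(4\kappa P_\infty)$. A nonzero function in this space has at most $4\kappa$ zeros. This gives property 3 and shows that evaluation is injective.

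By Riemann's inequality, $\mathcal L(2\kappa P_\infty)$ has dimension at least $\kappa+1$. Let $\mathcal C$ be the evaluation code of a $\kappa$-dimensional subspace. Then $\mathcal C\subseteq\mathcal C'$ and property 2 holds. Reordering the coordinates gives property 1. ∎

The next lemma divides a witness among the $k$ positions so that a contradiction survives the erasure of fewer than $\kappa$ of them.

**Lemma 3.** *There is a linear subspace $V\subseteq(\mathbb F^3)^k$, depending only on $\kappa$, with the following property. Let $\varphi$ be a 3-CNF formula with $n$ variables and clauses in total, and let $d=\lceil2n/\kappa\rceil$. There are maps $\psi_{j,e}:\mathbb F^d\to\mathbb F^3$ for $j\in[k]$ and $e\in[n]$, computable from $\varphi$ in polynomial time for fixed $\kappa$, such that:*

1. *If $\varphi$ is satisfiable, there are $a_1,\dots,a_k\in\mathbb F^d$ with $(\psi_{j,e}(a_j))_{j\in[k]}\in V$ for every $e$.*
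2. *If $\varphi$ is unsatisfiable, then for every $J\subseteq[k]$ with $|J|>4\kappa$ and every $(a_j)_{j\in J}$, some $e$ satisfies $(\psi_{j,e}(a_j))_{j\in J}\notin V|_J$.*

*Here $V|_J$ is the projection of $V$ onto the positions in $J$.*

*Proof.* **Linearization.** Represent a literal by $y$ or $1-y$. For each clause, introduce unknowns $y',y''$ and require the sum of its literals to equal $1+y'+y''$. For Boolean values, both sides lie in $\{0,1,2,3\}$, so equality in characteristic 7 is the same as equality of integers. Thus $\varphi$ is satisfiable exactly when this system has a Boolean solution over $\mathbb F$.

There are at most $2n$ unknowns. Add unused ones and arrange them in an array $X\in\mathbb F^{d\times\kappa}$. After adding trivial equations, write the system as $\langle\beta_e,X\rangle=b_e$ for $e\in[n]$, where $\beta_e\in\mathbb F^{d\times\kappa}$.

**Encoding.** For any $d\times\kappa$ array $X$, let $\tilde X$ be the $d\times k$ array obtained by extending each row to its word in $\mathcal C$. Write $\tilde X_j$ for column $j$. Let $g\in\mathcal C$ extend $(1,0,\dots,0)$. Write $a[e]$ for coordinate $e$ of $a$, with $a[e]=0$ for $e>d$. Define

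$$
\psi_{j,e}(a)=\Big(a[e],\quad a[e]^2-a[e],\quad \big\langle(\tilde\beta_e)_j,a\big\rangle-b_eg_j\Big).
$$

Identify $(\mathbb F^3)^k$ with $(\mathbb F^k)^3$ and set $V=\mathcal C\times\mathcal C_0\times\mathcal C_1$, where

$$
\mathcal C_0=\{v\in\mathcal C':v_1=\dots=v_\kappa=0\},\qquad \mathcal C_1=\{v\in\mathcal C':v_1+\dots+v_\kappa=0\}.
$$

For any array $X$, consider the three words that make up $(\psi_{j,e}(\tilde X_j))_j$. By Lemma 2:

- the first lies in $\mathcal C$, and the other two lie in $\mathcal C'$;
- for $e\le d$, the second lies in $\mathcal C_0$ exactly when row $e$ of $X$ is Boolean, and for $e>d$ it is zero;
- the third lies in $\mathcal C_1$ exactly when $\langle\beta_e,X\rangle=b_e$.

Taking a Boolean solution $X$ and $a_j=\tilde X_j$ proves part 1.

**Erasures.** Suppose $|J|>4\kappa$ and $(\psi_{j,e}(a_j))_{j\in J}\in V|_J$ for every $e$. The first components show that each row $(a_j[e])_{j\in J}$ extends to a word of $\mathcal C$. So there is an array $X$ with $\tilde X_j=a_j$ for all $j\in J$.

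For this $X$ and each $e$, the second and third words lie in $\mathcal C'$. They agree on $J$ with words of $\mathcal C_0$ and $\mathcal C_1$, respectively, so by property 3 of Lemma 2 they equal those words. Hence $X$ is a Boolean solution, and $\varphi$ is satisfiable. This proves part 2. ∎

## Appendix B. Proof for Theorem 1

**Grouping steps.** The tag takes at most $N^{2r}$ values. At the last step of a block, the tag and the current transition determine the block maximum, so (3) is linear in the occupancy measure. Every feasible policy satisfies (3). Conversely, the maximum over the episode is at most the sum of the block maxima. Thus (3) implies $\mathcal J_{D_i}\le\lceil H/r\rceil w_i$.

**Grouping constraints.** We check that the tag can be updated, count its values, and bound the factor.

*Updates.* Let $Y'=\max\{Y,G\}$ coordinatewise. Since $Y'\ge Y$, definition (4) gives $\theta(Y')\ge\theta(Y)$. For every $\theta'\ge\theta(Y)$,

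$$
\max\{Y'_g,\theta'\}=\max\{T_g(Y),G_g,\theta'\}.
$$

The old tag and $G$ therefore determine $(Y'_g-\theta')_+$ for every candidate $\theta'$. Hence they determine $\theta(Y')$ and $T(Y')$.

*Number of values.* Each $Y_g$ is at most $2^{O(N)}$, and $\theta\le\max_gY_g$. So $\theta$ takes $O(N)$ values. By (4), the numbers $T_g/\theta-1$ are $\rho$ nonnegative integers with sum at most $\rho$. There are $\binom{2\rho}\rho\le4^\rho\le4N^{2r}$ such vectors.

*Factor.* Let $\bar Y=\rho^{-1}\sum_gY_g$. We claim that $\theta\le2\bar Y$. This is clear if $\theta=1$. Otherwise, minimality gives $\sum_g(Y_g-\theta/2)_+>\rho\theta/2$, which implies the claim.

At the end of the episode,

$$
Y_g\le1+2\sum_{i\in g}\max_tC_{i,t}/w_i .
$$

A feasible policy therefore has $\mathbb EY_g\le1+2q\le3q$ for every $g$. It follows that $\mathbb ET_g\le\mathbb EY_g+2\,\mathbb E\bar Y\le9q$, which is (5).

Conversely, $\max_tC_{i,t}\le w_iT_g$ for $i\in g$. Thus (5) implies $\mathcal J_{D_i}\le9qw_i$, and $q\le\lceil m/(r\log N)\rceil$. The final tag is a function of the preceding tag and the last transition, so (5) is linear in the occupancy measure.

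**Optimization.** In both cases the linear program has bit size $N^{O(r)}$. Its feasible set contains the occupancy measure of every feasible policy, so its value is at least $\mathrm{OPT}$. The policy (2) obtained from an optimal point is the required solution. ∎

## Appendix C. Proof for Theorem 2

Fix $r$. Then $\kappa$, $k$ and $V$ are constants. Given a formula $\varphi$ with $n$ large, let $d=\lceil2n/\kappa\rceil$ and $N=49^d$. Build the base environment with action set $\mathbb F^d$, parameters $H(N)$ and $m(N)$, and a random $\Gamma$.

**Adding the tests.** Let $\mathbb L$ be the smallest extension field of $\mathbb F$ with $|\mathbb L|\ge nh^{k+1}/\eta$. Let $V_{\mathbb L}$ be the $\mathbb L$-linear span of $V$.

On the transition into each round, the environment draws a fresh uniform seed $\xi\in\mathbb L$. The *fingerprint* of move $(j,a)$ in that round is

$$
\Psi_j^\xi(a)=\sum_{e=1}^n\xi^e\,\psi_{j,e}(a)\in\mathbb L^3 .
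$$

Besides $t$ and $\sigma$, the state now holds $\xi$ and the fingerprints of the moves already made in the current round. The agent observes all of this.

The round *passes* if its $k$ fingerprints form an element of $V_{\mathbb L}$. If it fails, all $m$ costs equal 1 at its last step. All other costs are unchanged, and the episode continues in either case.

**Size.** We have $|\mathbb L|\le49nh^{k+1}/\eta$, and hence

$$
|\mathcal S|\le2+h^2|\mathbb L|^{3k}\le2+h^{4k^2}(49n/\eta)^{3k}.
$$

Here $h\le2N^{1/r^2}$, $k\le r/80$ and $n=O(\log N)$. Thus $|\mathcal S|\le N$ for large $n$, and the instance has size exactly $N$. Its tables can be written in time $O(N^{c_1})$ for an absolute constant $c_1$. The action *stay* gives a zero-cost policy, and $w\le r/\Lambda$ by (6).

**Satisfiable formulas.** Take $\mathbf a$ from part 1 of Lemma 3. For every seed, its fingerprint vector is an $\mathbb L$-linear combination of elements of $V$. So $\pi_{\mathbf a}$ passes every round and (7) still holds. This is a Yes instance.

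**Unsatisfiable formulas.** Suppose $\Gamma$ satisfies the conclusion of Lemma 1. A *selection* is a family $(a_j)_{j\in J}$ with $|J|>4\kappa$.

*Claim.* For each selection, there are at most $n$ seeds for which it can be completed to a passing round.

By part 2 of Lemma 3, some vector $(\psi_{j,e}(a_j))_{j\in J}$ lies outside $V|_J$. Choose an $\mathbb F$-linear functional $\lambda$ that vanishes on $V|_J$ but not on this vector. Its $\mathbb L$-linear extension vanishes on the projection of $V_{\mathbb L}$. If any completion passes with seed $\xi$, then

$$
0=\lambda\Big(\big(\Psi^\xi_j(a_j)\big)_{j\in J}\Big)=\sum_{e=1}^n\xi^e\,\lambda\Big(\big(\psi_{j,e}(a_j)\big)_{j\in J}\Big).
$$

The right side is a nonzero polynomial in $\xi$ of degree at most $n$, and it does not depend on the completion. This proves the claim.

Now fix any policy that enters with positive probability, and condition on entering. Condition further on the history just before the seed of some round is drawn. Each position has at most $h-1$ old moves, so at most $h^k$ selections consist entirely of old moves. Call the seed *bad* if one of these selections can be completed to a passing round.

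The seed is uniform given the history, so it is bad with probability at most $nh^k/|\mathbb L|\le\eta/h$. With probability at least $1-\eta$, none of the $B\le h$ seeds is bad. On this event there are two cases.

- Some round fails. Then all $m$ costs are incurred.
- Every round passes. Then each round has at most $4\kappa$ old moves, and so at least $\kappa$ new ones. By (6), the episode contains at least $B\kappa\ge h/10$ distinct moves. By Lemma 1, at least $(1-\eta)m$ costs are incurred.

Therefore

$$
\bar{\mathcal J}_D(\pi)\ge(1-\eta)^2\Pr_\pi(\text{enter})\ge(1-\varepsilon)\mathcal J(\pi).
$$

The inequality is trivial for a policy that never enters. So this is a No instance.

**Running time.** Suppose the two cases can be distinguished in time $O(N^{cr})$, and let $r\ge c_1/c$. The reduction adds error at most $1/N$, so a constant number of repetitions decides $\varphi$ with bounded error.

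We have $N\le49\cdot2^{12n/\kappa}$, and $\kappa>\eta r/2800$ by (6). The total time is thus

$$
O(N^{cr})=O\big(2^{33600\,cn/\eta}\big).
$$

Taking $c=\delta\eta/33600$ and $r_0=\max\{2800/\eta,\,c_1/c\}$ contradicts randomized ETH. ∎

## Appendix D. Proof for Proposition 1

Apply Theorem 2 with $\varepsilon=1/4$, and let $c$ be its constant. Run the supposed algorithm on a Yes or No instance. Enforce the time limits, and use a default action whenever its output fails to supply one. This always defines a policy $\pi$. Put

$$
\Delta=\tfrac34\mathcal J(\pi)-\bar{\mathcal J}_D(\pi).
$$

On a No instance, $\Delta\le0$.

On a Yes instance, $\mathrm{OPT}=1$. With probability at least $2/3$, we have $\mathcal J(\pi)\ge\alpha$ and $\bar{\mathcal J}_D(\pi)\le Kr/\Lambda\le\alpha/4$. Since $\alpha\ge4rK/\Lambda\ge1/N$, this gives $\Delta\ge\alpha/2\ge1/(2N)$.

The quantity $\Delta$ is the expectation of a bounded function of an episode. By Hoeffding's inequality, $O(N^2)$ simulated episodes estimate it within $1/(8N)$ with probability $0.99$. Comparing the estimate with $1/(4N)$ distinguishes the cases with bounded error in time $N^{c'r+O(1)}$. For $c'=c/2$ and large $r$, this contradicts Theorem 2. ∎

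## Appendix E. Proof for Theorem 3

Use the base environment with a $\Gamma$ that satisfies the conclusion of Lemma 1. Since $N\ge\Lambda^2\ge r_0^2$, we may assume that $N$ is large in terms of $\eta$. The environment has at most $2+hQ\le N$ states, so its size is $N$. Also $h/N\le N^{-1/3}$.

Set $c=\eta^2/13440$. By (6), $k>\eta r/560$, so $cr\le\eta k/24$. Fix a tag with $|Z|\le N^{cr}$.

Let $x$ be the average of $x^{\pi_{\mathbf a}}$ over uniform $\mathbf a\in\mathcal A^k$. By (7), it is the occupancy measure of a mixture of feasible deterministic stationary policies. The policy $\pi_x$ in (2) has the same occupancy measure, and in particular it always enters. We show that it plays many new moves.

**Old moves and likely actions.** For each $(t,s,z)$, let $L(t,s,z)$ be a set of $h$ most probable actions under $\pi_x(\cdot\mid t,s,z)$. Call step $t$ a *hit* if $a_t\in L(t,s_t,z_t)$.

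Given any history, at most $h$ actions would produce an old move. Under $\pi_x$, the conditional probability of an old move is therefore at most that of a hit. The probability of a hit at step $t$ depends only on the occupancy measure. So the expected number of old moves in a round under $\pi_x$ is at most the expected number of hits in that round under the mixture.

**Hits under the mixture.** Fix a round and a shift $\sigma$. The shift is independent of $\mathbf a$. For a fixed $z\in Z$, imagine playing $a_1,\dots,a_k$ through this round starting from tag $z$.

The set $L$ at position $j$ then depends only on $a_1,\dots,a_{j-1}$. Given these actions, position $j$ is a hit with probability $h/N$. Hence at least $\eta k/4$ hits occur with probability at most $2^k(h/N)^{\eta k/4}$.

The actual tag at the start of the round depends on $\mathbf a$, so we take a union bound over $z$. The probability of at least $\eta k/4$ hits in the actual round is at most

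$$
|Z|\,2^kN^{-\eta k/12}\le\big(2N^{-\eta/24}\big)^k\le\eta/4 .
$$

The expected number of hits in the round is thus at most $\eta k/4+k\cdot\eta/4=\eta k/2$.

**Conclusion.** Under $\pi_x$, the expected total number of old moves is at most $\eta Bk/2$. By Markov's inequality, with probability at least $1-\eta$ there are at most $Bk/2$ old moves. On this event there are at least $Bk/2\ge h/4$ distinct moves. Lemma 1 gives

$$
\bar{\mathcal J}_D(\pi_x)\ge(1-\eta)^2\ge1-\varepsilon .
$$

In any reformulation with this tag, $\Omega$ is convex and contains every $x^{\pi_{\mathbf a}}$, so it contains $x$. Its factor therefore satisfies $Kw\ge1-\varepsilon$. By (6), $K\ge(1-\varepsilon)\Lambda/r$. ∎
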